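# LOWER BOUNDS AND OPTIMAL RATES FOR AN INERTIAL METHOD WITH A CORRECTION TERM ON LINEARLY REGULAR BILEVEL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Ghosh, Rehman and Zhao solve a bilevel pseudomonotone variational inequality by a method whose inertial and correction terms are cut off at a tolerance $\varepsilon_n=o(\sigma_n)$, where $\sigma_n$ is the upper-level step. We study how much these terms can accelerate the method on linearly regular problems, for regularly behaved parameter sequences. If the correction coefficients stay below a constant $\beta<1$, three linear equations in $\mathbb R^4$ show that no choice of coefficients removes the slow convergence caused by small steps. Suppose instead that positive inertia and correction coefficients up to $1$ are allowed, that $\sigma_n=O(1/n)$, and that the tolerance lies above an explicit threshold. Then one rule, which uses no constant of the problem, attains the optimal error $O(n^{-1/2})$, even for steps that otherwise give a logarithmic rate. For harmonic steps and power-law tolerances we also find the critical exponent of the memory that the correction term needs.

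**Keywords and Phrases:** Bilevel variational inequality, split common fixed point problem, correction term, linear regularity, lower bound.

**2020 Mathematics Subject Classification:** 65K15, 47H10, 47J25.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces and let $C\subset\mathcal H$ be nonempty, closed and convex. Write $\mathrm{VI}(C,A)$ for the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The bilevel pseudomonotone variational inequality problem (BPVIP) with a split common fixed point problem (SCFPP) constraint asks for
$$x^*\in\Omega:=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathcal T_i^{-1}\mathrm{Fix}(S_i)\quad\text{with}\quad\langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega .$$
We work under the following conditions, all of which are imposed in [3].

- **(C1)** $F:\mathcal H\to\mathcal H$ is $\eta$-strongly monotone and $\kappa$-Lipschitz.
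- **(C2)** $A:\mathcal H\to\mathcal H$ is pseudomonotone and Lipschitz, and $\|A(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$.
- **(C3)** $S_i:\mathcal H_i\to\mathcal H_i$ is $\xi_i$-demimetric, and $I-S_i$ is demiclosed at zero.
- **(C4)** $\mathcal T_i:\mathcal H\to\mathcal H_i$ is nonzero, bounded and linear, and $\Omega\neq\emptyset$.
- **(C5)** $\gamma_n\ge0$, $\sup\gamma_n<1$, $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $0<\varepsilon_n=o(\sigma_n)$.

Put $R_i(x)=(I-S_i)\mathcal T_ix$. Building on Eslamian and Kamandi [5] and on hybrid steepest descent [12], Ceng et al. [3] introduced the following method.

**Algorithm 1.1** ([3], Algorithm 1). Fix $\alpha,\beta\in[0,1]$, $\mu\in(0,1)$, $\lambda_1,\epsilon>0$ and $x_0,x_1,w_0\in\mathcal H$.

*Step 1.* Set $w_n=x_n+\alpha_n(x_n-x_{n-1})+\beta_n(w_{n-1}-x_{n-1})$, where
$$0\le\alpha_n\le\alpha,\quad0\le\beta_n\le\beta,\quad\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n,\quad\beta_n\|w_{n-1}-x_{n-1}\|\le\varepsilon_n.\tag{1}$$

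*Step 2.* Set $y_n=P_C(w_n-\lambda_nAw_n)$ and $q_n=P_{C_n}(w_n-\lambda_nAy_n)$, where $C_n=\{y:\langle w_n-\lambda_nAw_n-y_n,y-y_n\rangle\le0\}$.

*Step 3.* Let $i_n$ maximize and $\imath_n$ minimize $\|R_i(q_n)\|$. Set
$$z_n=q_n-(1-\gamma_n)\tau_{n,i_n}\mathcal T_{i_n}^*R_{i_n}(q_n)-\gamma_n\tau_{n,\imath_n}\mathcal T_{\imath_n}^*R_{\imath_n}(q_n),$$
where the $\tau_{n,i}$ are bounded and, whenever $R_i(q_n)\ne0$,
$$\epsilon\le\tau_{n,i}\le(1-\xi_i)\|R_i(q_n)\|^2/\|\mathcal T_i^*R_i(q_n)\|^2-\epsilon.\tag{2}$$

*Step 4.* Set $x_{n+1}=z_n-\sigma_nFz_n$ and
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \mu\frac{\|w_n-y_n\|^2+\|q_n-y_n\|^2}{2\langle Aw_n-Ay_n,q_n-y_n\rangle}\Big\}$$
if the denominator is positive. Otherwise set $\lambda_{n+1}=\lambda_n$.

In [3], condition (2) is printed with $\xi_{i_n}$ for both indices. We use $\xi_i$, as estimate (17) there requires; the two readings agree in all our examples. The number $\epsilon$ must be small enough for (2) to be solvable, and $\epsilon\le1/2$ suffices in the examples.

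The main theorem of [3] gives $x_n\to x^*$, without a rate. The two extra terms in Step 1 are meant to accelerate the method, and the evidence offered is numerical. Correction terms provably accelerate proximal methods for monotone inclusions [6, 7], but those methods have no cut-off (1). Under (1), the analysis in [3] treats the extra terms as errors.

Rates for Halpern iterations under error bounds are given in [2]. It is also known from stochastic approximation that steps $c/n$ can give an arbitrarily poor exponent when $c\eta$ is small [8]. We ask whether the freedom in (1) can repair this.

Consider linearly regular problems, with $\sigma_n=c/(n+1)$, $\varepsilon_n\asymp n^{-p}$, $p>1$ and $c\eta<1/2$. Our results give the following best worst-case exponents for $\|x_n-x^*\|$.

| Allowed coefficients | Exponent |
|---|---|
| $\alpha=0$, or $\beta<1$, or $p>1+c\eta$ | $c\eta$ |
| $\alpha>0$, $\beta=1$ and $p<1+c\eta$ | $1/2$ |
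| As in row 2, but eventually $\beta_n\le1-n^{-r}$, with $0<r<2(p-1)$ | $c\eta$ |
| As in row 2, but eventually $\beta_n\le1-n^{-r}$, with $r>2(p-1)$ | $1/2$ |

The obstruction for $\beta<1$ comes from Step 3. When $N\ge3$, some constraint is always left out, so the iterates can keep oscillating at scale $\sigma_n$. Then (1) forces $\alpha_n\to0$. A correction term with a long memory averages out the oscillation and amplifies the slow drift underneath it.

Section 2 collects definitions and known facts. Section 3 proves the lower bounds and the matching rates. Section 4 applies them to specific parameters.

## 2. Preliminaries

**Definition 2.1.** For $\xi<1$, a mapping $S$ is *$\xi$-demimetric* if $\mathrm{Fix}(S)\ne\emptyset$ and $\langle x-Sx,x-u\rangle\ge\frac{1-\xi}2\|x-Sx\|^2$ for all $x$ and all $u\in\mathrm{Fix}(S)$.

**Definition 2.2.** A *problem* consists of data satisfying (C1)–(C4), including the constants $\xi_i$, together with starting points. We call $\eta$ its *modulus*. The problem is *linearly regular* if for every bounded set there is $M$ such that, on that set,
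$$\operatorname{dist}(x,\Omega)\le M\big(\|x-P_C(x-Ax)\|+\max_i\|R_i(x)\|\big).\tag{3}$$

For example, Hoffman's bound gives (3) when $A=0$, $C$ is polyhedral and the $S_i$ are projections onto polyhedra.

**Definition 2.3.** A *run* is any sequence generated by Algorithm 1.1. Its free choices may depend on the whole problem, including $x^*$. A *rule* selects $(\alpha_n,\beta_n)$ subject to (1), using only $\alpha,\beta,\{\sigma_k\},\{\varepsilon_k\}$ and the iterates computed so far.

Our lower bounds hold for all runs, and our upper bounds are attained by rules. We write
$$e_n=x_n-x^*,\qquad d_n=w_n-x_n,\qquad G_n=w_n-x_{n+1},\qquad\Sigma_n=\sum_{k=1}^{n-1}\sigma_k .$$
Thus $\|d_n\|\le2\varepsilon_n$.

**Lemma 2.4** ([3], Lemmas 3.3, 3.5 and 3.6). *In every run, the sequences $x_n,w_n,y_n,q_n,z_n$ are bounded, $\lambda_n$ decreases to a positive limit, and for $u\in\Omega$,*
$$\|q_n-u\|^2\le\|w_n-u\|^2-(1-\mu\lambda_n/\lambda_{n+1})\big(\|w_n-y_n\|^2+\|q_n-y_n\|^2\big).$$

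**Lemma 2.5.** *Let $\Omega$ be nonempty, closed and convex. Suppose that $Sx=P_{D(x)}x$, where each $D(x)\supset\Omega$ is closed and convex, and that $\operatorname{dist}(x,\Omega)\le M\|x-Sx\|$ for all $x$. Then $\mathrm{Fix}(S)=\Omega$, $S$ is $\xi$-demimetric for every $\xi\in[-1,1)$, and $I-S$ is demiclosed at zero.*

*Proof.* The first claim is immediate. The second follows from the projection inequality, and the third from weak lower semicontinuity of $\operatorname{dist}(\cdot,\Omega)$. □

All our examples have $C=\mathcal H$ and $A=0$, so that $q_n=w_n$. They also have $x_0=x_1=w_0$, so that $d_1=0$.

## 3. Main results and acceleration criteria

In addition to (C1)–(C5), we assume throughout:

- **(C6)** $\{\sigma_n\}$ is nonincreasing, $\{n^{5/4}\sigma_n\}$ is eventually nondecreasing, and the following limits exist in $[0,\infty]$:
$$c=\lim_{n\to\infty} n\sigma_n,\qquad\eta_0=\lim_{n\to\infty}\frac{\log(\sigma_n/\varepsilon_n)}{\Sigma_n}.$$

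In particular, $\sigma_{n+1}/\sigma_n=1-O(1/n)$. For $\sigma_n=c/(n+1)$ and $\varepsilon_n\asymp n^{-p}$, we have $\eta_0=(p-1)/c$.

We first show that every run behaves like a subgradient method for an exact penalty. Put $f_n=Fx_n-Fx^*$.

**Lemma 3.1.** *For every run on a linearly regular problem there are a convex function $\Psi\ge0$ with $\Psi(x^*)=0$ and an integer $j\ge\kappa$ such that, for $n\ge j$,*
$$\|e_n\|^2+\Psi(x_n)\le j,\qquad\|G_n\|\le j\sigma_n,\qquad\|x_n-x_{n-1}\|\le j\sigma_n,$$
*and, for all $y\in\operatorname{conv}\{x^*,x_1,x_2,\dots\}$,*
$$\langle G_n,x_n-y\rangle\ge\sigma_n\big[\Psi(x_n)-\Psi(y)+\langle f_n,x_n-y\rangle\big]-j\sigma_n^2.\tag{4}$$

We then say that the run has *size at most $j$*. Every larger integer has the same properties.

*Proof.* Let $u\in\Omega$, $R=R_i(q_n)\neq0$ and $\tau=\tau_{n,i}$. By Definition 2.1 and (2),
$$\|q_n-u\|^2-\|q_n-\tau\mathcal T_i^*R-u\|^2\ge(1-\xi_i)\frac{\tau\epsilon}{\tau+\epsilon}\|R\|^2\ge\frac\epsilon2(1-\xi_i)\|R\|^2 .$$
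By convexity,
$$\|z_n-u\|^2\le\|q_n-u\|^2-\frac\epsilon2(1-\gamma_n)(1-\xi_{i_n})\max_i\|R_i(q_n)\|^2.\tag{5}$$
The map $x\mapsto x-P_C(x-Ax)$ is Lipschitz, and its norm at $w_n$ is at most $\max\{1,1/\lambda_n\}\|w_n-y_n\|$. So (3), applied at $q_n$, gives
$$\operatorname{dist}(w_n,\Omega)=O\big(\|w_n-y_n\|+\|q_n-y_n\|+\max_i\|R_i(q_n)\|\big).$$
Together with (5) and Lemma 2.4, this yields $\vartheta\in(0,1)$ such that, for large $n$ and all $u\in\Omega$,
$$\|z_n-u\|^2\le\|w_n-u\|^2-(1-\vartheta^2)\operatorname{dist}(w_n,\Omega)^2.\tag{6}$$
Hence $\operatorname{dist}(w_{n+1},\Omega)\le\vartheta\operatorname{dist}(w_n,\Omega)+O(\sigma_n)$. Since $\sigma_{n+1}/\sigma_n\to1$, we get $\operatorname{dist}(w_n,\Omega)=O(\sigma_n)$.

Let $g_n=w_n-z_n$. For large $n$, (6) gives $\langle g_n,w_n-u\rangle\ge0$ for all $u\in\Omega$. It also gives $\|g_n\|\le2\operatorname{dist}(w_n,\Omega)\le M\sigma_n$ for some $M\ge\|Fx^*\|$. Define
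$$\Psi(x)=\langle Fx^*,x-x^*\rangle+M\operatorname{dist}(x,\Omega).$$
This function is convex, and it is nonnegative because $x^*$ solves the BPVIP. Taking $u=P_\Omega y$ and using $\operatorname{dist}(x_n,\Omega)=O(\sigma_n)$, we obtain
$$\langle g_n,x_n-y\rangle\ge-M\sigma_n\big(\operatorname{dist}(y,\Omega)+2\varepsilon_n\big)\ge M\sigma_n\big(\operatorname{dist}(x_n,\Omega)-\operatorname{dist}(y,\Omega)\big)-O(\sigma_n^2).$$
Finally, $G_n=g_n+\sigma_nFz_n$ and $\|Fz_n-Fx_n\|=O(\sigma_n)$. This proves (4), uniformly for bounded $y$. The other bounds follow from boundedness and $x_{n+1}-x_n=d_n-G_n$. □

**Proposition 3.2.** *On a linearly regular problem, every run converges to $x^*$. If $\alpha_n=\beta_n=0$ for all $n$, then $\|e_n\|=O(\sqrt{\sigma_n})$ when $c\eta>1/2$, and $\|e_n\|=O(e^{-\eta\Sigma_n})$ when $c\eta<1/2$.*

*Proof.* Inequality (4) with $y=x^*$ gives
$$\|e_{n+1}\|^2\le(1-2\eta\sigma_n)\|e_n\|^2+O(\sigma_n^2+\|d_n\|).$$
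The last term is $o(\sigma_n)$, so $e_n\to0$. Now let $d_n=0$. Induction gives $\|e_n\|^2=O(1/n)$ if $1/2<c\eta<\infty$, and $\|e_n\|^2=O(\sigma_n)$ if $c=\infty$. If $c\eta<1/2$, the claim follows from $\sum e^{2\eta\Sigma_{n+1}}\sigma_n^2<\infty$. □

**Theorem 3.3.** *Let $0<\eta<1/\sigma_1$. Suppose that $\alpha=0$, or $\beta<1$, or $\eta<\eta_0$. Then there is a linearly regular problem of modulus $\eta$, given by three linear equations in $\mathbb R^4$, on which every run satisfies*
$$\|e_n\|\ge\exp\big(-(\eta+o(1))\Sigma_n\big).$$

*Proof.* For $i=1,2,3$, let $\mathcal T_ix=x^{(i)}$, $S_i=0$ and $\xi_i=-1$. Let $Fx=\eta x-(1,1,1,0)$ and $x_1=(0,0,0,t_1)$. Then $\Omega$ is the fourth coordinate axis and $x^*=0$.

Let $t_n$ and $\delta_n$ be the fourth coordinates of $x_n$ and $d_n$. Put $\pi_n=\prod_{k<n}(1-\eta\sigma_k)=\exp(-(\eta+o(1))\Sigma_n)$. Then
$$t_{n+1}=(1-\eta\sigma_n)(t_n+\delta_n),\qquad t_n/\pi_n\ge t_1-2\sum_{k<n}\varepsilon_k/\pi_k.\tag{7}$$

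*Case 1: $\alpha=0$.* Every $d_n$ vanishes, so $t_n=\pi_nt_1$. Take $t_1=1$.

*Case 2: $\eta<\eta_0$.* For some $\theta>0$ we eventually have $\varepsilon_k/\pi_k\le\sigma_ke^{-\theta\Sigma_k}$, which is summable. Take $t_1>2\sum_k\varepsilon_k/\pi_k$.

*Case 3: $\beta<1$.* Let $\hat x$ denote the first three coordinates of $x$. By (5),
$$\|\hat x_{n+1}\|\le\vartheta\|\hat x_n\|+2\varepsilon_n+2\sigma_n,$$
with $\vartheta<1$ independent of the run and of $t_1$. So $\hat w_n\to0$ uniformly in both.

At step $n$, some $i\le3$ differs from both $i_n$ and $\imath_n$. For this $i$ and large $n$,
$$x_{n+1}^{(i)}-x_n^{(i)}=d_n^{(i)}+\sigma_n(1-\eta w_n^{(i)})\ge\sigma_n/2 .$$
By (1), $\alpha_{n+1}\le\rho_n:=2\varepsilon_{n+1}/\sigma_n$, and $\rho_n\to0$.

Suppose that $t_n>0$ and $D_n:=|\delta_n|/(\sigma_nt_n)\le1$. Then $|t_{n+1}-t_n|\le(\eta+1)\sigma_nt_n$. Consequently there is $n_1$, independent of the run and of $t_1$, such that for $n\ge n_1$ we have $t_{n+1}>0$ and
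$$D_{n+1}\le\frac{\sigma_n}{\sigma_{n+1}}\cdot\frac{\beta D_n+(\eta+1)\rho_n}{1-(\eta+1)\sigma_n}\le\frac{1+\beta}2D_n+2(\eta+1)\rho_n\le1 .$$
By (7), a large $t_1$ ensures $t_{n_1}\ge2\varepsilon_{n_1}/\sigma_{n_1}$ in every run, which starts the induction. Thus $D_n\to0$, and $t_{n+1}/t_n=1-(\eta+o(1))\sigma_n$. □

The next bound holds for all $\alpha$ and $\beta$. Its $n^{-1/2}$ part adapts the classical construction of [9]. Put $\hat\sigma_n=\max\{\sigma_n,1/n\}$.

**Theorem 3.4.** *Let $0<\eta<1/\sigma_1$ and $0<\delta_n\to0$. There is a linearly regular problem of modulus $\eta$, in an infinite-dimensional space, on which every run satisfies*
$$\limsup_{n\to\infty}\frac{\|e_n\|}{\delta_n\sqrt{\hat\sigma_n}}=\infty .$$

*Proof.* Choose $n_1<n_2<\cdots$ with $\delta_{n_k}\le4^{-k}$. Let $\zeta=(\zeta_i)_{i\ge1}$ consist of consecutive blocks, where block $k\geq1$ has $L_k=\lceil2/\hat\sigma_{n_k}\rceil$ entries equal to $2^{-k}/L_k$. Thus $\sum\zeta_i=1$.

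Write $x=(s,t,v)\in\mathbb R\times\mathbb R\times\ell^2$, put $M_0=1+2\sup_n\varepsilon_n/\sigma_n$, and define
$$\Omega=\{s=0,\ t+v_i\ge\zeta_i\ \forall i\ge1\},\qquad Fx=\eta x+(-M_0,\eta,0).$$
On $\Omega$ we have $t\ge0$. The solution is $x^*=(0,0,\zeta)$, because $\langle Fx^*,x-x^*\rangle=\eta\sum\zeta_i(t+v_i-\zeta_i)\ge0$ on $\Omega$.

With the convention $\zeta_0=v_0=0$, put $\phi_i(x)=(\zeta_i-|s|)_+-t-v_i$ for $i\ge0$. Since $\phi_i(x)\to\phi_0(x)$, there is a least maximizing index $i$. Let $Sx$ be the projection of $x$ onto
$$\{(0,t',v'):t'+v_i'\ge(\zeta_i-|s|)_+\}\supset\Omega .$$
The point $(0,\,t+\phi_i(x)_++|s|,\,v)$ lies in $\Omega$, so $\operatorname{dist}(x,\Omega)\le4\|x-Sx\|$. Hence Lemma 2.5 applies. Take $N=1$, $\mathcal T_1=I$, $S_1=S$, $\xi_1=0$ and $x_1=(1,0,0)$.

Since $\tau_{n,1}\le1$, induction shows that the first coordinates satisfy $s(x_{n+1})\ge M_0\sigma_n$ and $s(w_n)\ge\sigma_n$. A coordinate $v_i$ stays zero until the index $i$ is selected. If $\zeta_i\le\sigma_n$, this cannot happen in the first $n$ steps, because $\phi_i=\phi_0$ there. Also, each step selects only one index.

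Whichever term attains $\hat\sigma_{n_k}$, at least half the coordinates of $x_{n_k}$ in block $k$ therefore vanish. Hence
$$\|e_{n_k}\|^2\ge4^{-k}/(2L_k)\ge4^{-k}\hat\sigma_{n_k}/6,$$
which proves the claim. □

We now construct the accelerating coefficients. A *schedule starting at $m$* is given by numbers $a_n>0$ and a nondecreasing sequence $K_n\ge4$, for $n\ge m$. Put
$$\Lambda_n=1+a_n,\quad h_n=\Lambda_n\sigma_n,\quad\nu_n=K_n\Lambda_nh_n,\quad\alpha_n^\circ=K_na_nh_n,\quad\beta_{n+1}^\circ=(1-\nu_n)\frac{\alpha_{n+1}^\circ}{\alpha_n^\circ}.$$
We require $\nu_n\le1/2$. A run *follows the schedule through step $n$* if $d_m=0$ and $(\alpha_k,\beta_k)=(\alpha_k^\circ,\beta_k^\circ)$ for $m<k\le n$.

Define $\bar x_m=x_m$, $\bar x_{n+1}=(1-\nu_n)\bar x_n+\nu_nx_n$, and
$$U_n=x_n-\bar x_n,\qquad Q_n=\Lambda_nU_n,\qquad Z_n=x_n+a_nU_n=\bar x_n+Q_n .$$
Then $U_{n+1}=x_{n+1}-x_n+(1-\nu_n)U_n$. If the schedule is followed through step $n$, induction gives $d_n=\alpha_n^\circ U_n$ and
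$$\alpha_{n+1}^\circ(x_{n+1}-x_n)+\beta_{n+1}^\circ d_n=\alpha_{n+1}^\circ U_{n+1},\qquad U_{n+1}=(1-K_nh_n)U_n-G_n.\tag{8}$$
This representation of momentum by averaging is the one used in [10] and [4].

**Lemma 3.5.** *Let a run of size at most $j\le m$ follow a schedule through step $n$. Put $Z'=x_{n+1}+a_nU_{n+1}$, $Q'=\Lambda_nU_{n+1}$ and $\psi_n=\Psi(\bar x_n)$. For $y$ as in (4),*
$$\|Z'-y\|^2+\frac{2\psi_{n+1}}{K_n}\le\|Z_n-y\|^2+\frac{2\psi_n}{K_n}-2h_n\big[\psi_n-\Psi(y)+\langle f_n,Z_n-y\rangle\big]+3j^2h_n^2,\tag{9}$$
$$\|Q'\|^2+\frac{2\psi_{n+1}}{K_n}\le(1-K_nh_n)\|Q_n\|^2+\frac{2\psi_n}{K_n}-2h_n\langle f_n,Q_n\rangle+4j^2h_n^2.\tag{10}$$

*Proof.* By (8), $Z'=Z_n-\Lambda_nG_n$ and $Q'=(1-K_nh_n)Q_n-\Lambda_nG_n$. Put $\Delta=\Psi(x_n)-\psi_n$. Convexity gives
$$2(\psi_{n+1}-\psi_n)/K_n\le2\Lambda_nh_n\Delta.\tag{11}$$
Adding (4) at $y$ to $a_n$ times (4) at $\bar x_n$, we get
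$$\Lambda_n\langle G_n,Z_n-y\rangle\ge h_n\big[\psi_n-\Psi(y)+\Lambda_n\Delta+\langle f_n,Z_n-y\rangle\big]-jh_n^2 .$$
Expand $\|Z'-y\|^2$, use $\Lambda_n\|G_n\|\le jh_n$ and add (11). This proves (9).

Next, since $K_nh_n\le1/2$,
$$\|Q'\|^2\le\frac{\|Q'\|^2}{1-K_nh_n}\le(1-K_nh_n)\|Q_n\|^2-2\Lambda_n^2\langle G_n,U_n\rangle+2j^2h_n^2 .$$
Apply (4) at $\bar x_n$ and add (11) to obtain (10). □

Thus $Z_n$ moves with the enlarged step $h_n$. The difficulty is to raise $h_n$ to order $1/n$ without violating (1).

**Lemma 3.6.** *Let $\alpha>0$, $\beta=1$ and $c,\eta_0<\infty$. Let $\theta_0>0$ satisfy $c(\eta_0+\theta_0)<1/2$. For every integer $j\ge1$ there is $m_j\ge j$ such that, for each $m\ge m_j$, there are a schedule starting at $m$ and a constant $B$ with the following property.*

*Suppose that a run of size at most $j$, on a problem with $\eta\ge\eta_0+4\theta_0/j$, follows the schedule through step $n-1\ge m$. Then $(\alpha_n^\circ,\beta_n^\circ)$ satisfies (1), and $\|e_k\|\le Bk^{-1/2}$ for $m\le k\le n$.*

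*The number $m_j$, the schedule and $B$ do not depend on the problem.*

*Proof.* Put $\theta=\theta_0/j$, $\rho=\eta_0+\theta$ and $b=10/\theta+\sup_nn\sigma_n$. We have
$$\sum_n e^{2\rho\Sigma_{n+1}}n^{-4}\sigma_n^{-2}<\infty.\tag{12}$$
Indeed, the terms are $n^{2c\rho-2+o(1)}$ if $c>0$, and at most $n^{-3/2+o(1)}$ if $c=0$. Also $\varepsilon_n\ge\sigma_ne^{-\rho\Sigma_n}$ for large $n$, so $n^2\varepsilon_n\to\infty$. Below, $m_j$ is enlarged finitely many times.

*Step 1: the sequence $a_n$.* Put $\phi_n=n\sigma_na_n$. Start from any $a_m>0$ with $\phi_m\le4/\theta$, and set
$$a_{n+1}=\begin{cases}(1+\theta h_n)a_n&\text{if }\phi_n<4/\theta,\\(1-\theta h_n)a_n&\text{otherwise.}\end{cases}$$
We claim that $\phi_n\le8/\theta$ for all $n\ge m$, and that $\phi_n\ge2/\theta$ eventually.

Take $m_j\ge5\theta b$, and so large that $(n+1)\sigma_{n+1}/(n\sigma_n)\in[1-1/n,1+1/n]$ for $n\ge m_j$. As long as $\phi_n\le10/\theta$, we have $\phi_n/n\le h_n\le b/n$ and $\theta h_n\le1/5$. The ratio $\phi_{n+1}/\phi_n$ then lies in $[1/2,2]$. It is at most $1$ if $\phi_n\ge4/\theta$, and at least $1$ if $2/\theta\le\phi_n<4/\theta$.

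This proves the upper bound and shows that $\phi_n\ge2/\theta$ persists once it holds. If it never held, we would have $1/a_n-1/a_{n+1}\ge\theta\sigma_n/2$ for all $n\ge m$, contrary to $\sum\sigma_n=\infty$.

*Step 2: a Lyapunov inequality.* Put
$$V_n=\|Z_n-x^*\|^2+\|Q_n\|^2+4\psi_n/K_n,\qquad E_n=K_n\|Q_n\|^2+2\psi_n .$$
Since $\|Z_n-x_n\|\le\|Q_n\|$, we have $\|e_n\|^2\le2V_n$, $\|Z_n-x^*\|\le\|e_n\|+\|Q_n\|$, and
$$\langle f_n,Z_n-x^*\rangle+\langle f_n,Q_n\rangle\ge(\eta_0+4\theta)\|e_n\|^2-2j\|e_n\|\|Q_n\| .$$
By Young's inequality there is $K\ge\max\{4,2\theta\}$, depending only on $j,\theta,\eta_0$, such that $K_n\ge K$ implies
$$\tfrac12E_n+2(\eta_0+4\theta)\|e_n\|^2-4j\|e_n\|\|Q_n\|\ge(2\eta_0+7\theta)V_n .$$
Let $V'$ be the sum of the left sides of (9) and (10), with $y=x^*$. At every step through which the schedule is followed,
$$V'\le\big(1-(2\eta_0+7\theta)h_n\big)V_n-\tfrac12h_nE_n+7j^2h_n^2.\tag{13}$$
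Moreover, $Z_{n+1}=Z'+\chi Q'$ and $Q_{n+1}=(1+\chi)Q'$, where $|\chi|=|a_{n+1}-a_n|/\Lambda_n\le\theta h_n$. Hence $V_{n+1}\le(1+\sqrt2|\chi|)^2V'\le e^{3\theta h_n}V'$, and
$$V_{n+1}\le e^{-(2\eta_0+4\theta)h_n}V_n+14j^2h_n^2,\qquad V_m\le j.\tag{14}$$
By Step 1, $h_n\le b/n$, and eventually $4\theta h_n\ge8/n$. So the numerical sequence $\bar V_n$ defined by equalities in (14) is $O(1/n)$. We take $B^2=2\sup_{n\ge m}n\bar V_n$.

*Step 3: condition (1).* Choose $K_n=K$. For large $m_j$,
$$\alpha_n^\circ\le\nu_n\le\frac{Kb^2}{n^2\sigma_n}\le\min\{\alpha,\tfrac12\},\qquad\alpha_n^\circ\|x_n-x_{n-1}\|\le\frac{jKb^2}{n^2}\le\frac{\varepsilon_n}2 .$$
Since $\sigma_n$ is nonincreasing, $0\le\beta_{n+1}^\circ\le(1-Kh_n)(1+\theta h_n)^2\le1$. By (8), it remains to prove $\alpha_n^\circ\|U_n\|\le\varepsilon_n/2$.

Let $W_k=e^{2\rho\Sigma_k}a_k^2V_k$. We have $a_{k+1}\le e^{\theta h_k}a_k$, $h_k\ge\sigma_k$ and $a_{k+1}h_k\le2b^2/(k^2\sigma_k)$. Therefore (14) gives
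$$W_{k+1}\le W_k+56j^2b^4e^{2\rho\Sigma_{k+1}}k^{-4}\sigma_k^{-2}\qquad(m\le k<n).$$
By (12), we can choose $m_j$ so that these increments sum to at most $1/(8K^2)$. Then choose $a_m$ so small that $je^{2\rho\Sigma_m}a_m^2\le1/(8K^2)$. It follows that
$$\alpha_n^\circ\|U_n\|=Ka_n\sigma_n\|Q_n\|\le K\sigma_ne^{-\rho\Sigma_n}\sqrt{W_n}\le\varepsilon_n/2 .\qquad\square$$

**Theorem 3.7.** *Let $\alpha>0$, $\beta=1$ and $c<\infty$. There is a single rule under which Algorithm 1.1 satisfies $\|e_n\|=O(n^{-1/2})$ on every linearly regular problem with $\eta>\eta_0$.*

*Proof.* We may assume $\eta_0<\infty$. If $c\eta_0\ge1/2$, take $\alpha_n=\beta_n=0$ and apply Proposition 3.2. Otherwise fix $\theta_0$ as in Lemma 3.6 and proceed in stages $j=1,2,\dots$

Stage $j$ starts at some time $m\ge m_j$ with $\alpha_m=\beta_m=0$, and uses the schedule and the constant $B$ of Lemma 3.6. At step $n>m$ it uses the scheduled pair, provided that this pair satisfies (1) and
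$$\|x_n-x_k\|\le2Bk^{-1/2}\qquad(m\le k\le n).\tag{15}$$
At the first failure, the stage ends, and stage $j+1$ starts at time $\max\{n,m_{j+1}\}$. Stage $1$ starts at $m_1$. Outside the stages, both coefficients are zero.

This rule always respects (1), so Lemma 3.1 applies to the resulting run. For all large $j$, the run has size at most $j$ and $\eta\ge\eta_0+4\theta_0/j$. By Lemma 3.6, such a stage cannot end.

Hence some stage lasts forever. Letting $n\to\infty$ in (15) and using Proposition 3.2, we obtain $\|e_k\|\le2Bk^{-1/2}$ for all large $k$. □

**Corollary 3.8.** *Under (C5) and (C6), some rule gives the error $O(n^{-1/2})$ on every linearly regular problem if and only if*
$$\alpha>0,\qquad\beta=1,\qquad c<\infty,\qquad\eta_0=0 .$$

*Proof.* Sufficiency is Theorem 3.7. If $c=\infty$, apply Theorem 3.4 with $\delta_n=(n\sigma_n)^{-1/2}$. If $c<\infty$ and another condition fails, apply Theorem 3.3 with a sufficiently small $\eta$, noting that $\Sigma_n=(c+o(1))\log n$. □

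The correction term remembers about $1/(1-\beta_n)$ steps. Our last theorem shows that, on the scale of powers of $n$, the critical memory is $(\sigma_n/\varepsilon_n)^2$.

**Theorem 3.9.** *Let $\alpha>0$, $\beta=1$, $\sigma_n=c/(n+1)$ and $\varepsilon_n\asymp n^{-p}$, where $1<p<3/2$. For $r>0$, consider the restriction*
$$\beta_n\le1-n^{-r}\quad\text{for all large }n.\tag{16}$$

*(i) If $r<2(p-1)$ and $c\eta<1/2$, there is a linearly regular problem of modulus $\eta$ in $\ell^2$ on which every run satisfying (16) has $\|e_n\|\ge n^{-c\eta-o(1)}$.*

*(ii) If $r>2(p-1)$, there is a rule which, on every linearly regular problem with $c\eta>p-1$, satisfies (16) and gives $\|e_n\|=O(n^{-1/2})$.*

*Proof of (i).* *Step 1: the problem.* Index the coordinates from $0$, and let $\mathbf e$ be the unit vector of index $0$. Let $\Omega$ be the nonnegative cone, $Fx=\eta x+M_0\mathbf e$ with $M_0$ as in Theorem 3.4, and $x_1=-\mathbf e$. Then $x^*=0$.

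For finitely supported $x$, let $k(x)\ge1$ be the least index such that $x^{(i)}=0$ for all $i\ge k(x)$. Let $Sx$ be the projection of $x$ onto
$$\{y:\ y^{(0)}+y^{(k(x))}\ge0,\ \ y^{(i)}\ge0\text{ for }i\ne0,k(x)\}.$$
For all other $x$, let $Sx=P_\Omega x$. Lemma 2.5 applies with $M=\sqrt2$. Take $N=1$, $\mathcal T_1=I$, $S_1=S$ and $\xi_1=-1$.

We claim that $w_n^{(0)}\le-\sigma_n$, that $k(w_n)=n$, and that $x_n$ and $d_n$ vanish from coordinate $n$ on. This holds for $n=1$. If it holds at $n$, then with $\tau=\tau_{n,1}\in[\epsilon,2-\epsilon]$,
$$z_n^{(0)}=(1-\tau/2)w_n^{(0)}<0,\qquad\zeta_n:=x_{n+1}^{(n)}=(1-\eta\sigma_n)\tau|w_n^{(0)}|/2\ge\epsilon\sigma_n/4 .$$
Thus $x_{n+1}^{(0)}\le-M_0\sigma_n$ and $w_{n+1}^{(n)}=(1+\alpha_{n+1})\zeta_n>0$, which gives the claim at $n+1$.

Lemma 3.1 gives $\zeta_n=O(\sigma_n)$. For $1\le i<n$, we also have $z_n^{(i)}\ge w_n^{(i)}$ and $|z_n^{(i)}|\le|w_n^{(i)}|$.

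*Step 2: the total amplification vanishes.* We have
$$d_n=\sum_{k=1}^{n-1}\omega_{n,k}(x_{k+1}-x_k),\qquad\omega_{n,k}=\alpha_{k+1}\beta_{k+2}\cdots\beta_n\ge0 .$$
We claim that $\Gamma_n:=\sum_{k<n}\omega_{n,k}(n/k)^2\to0$.

Fix $r'\in(r,2(p-1))$. Put $\ell=\lfloor n^{r'}\rfloor$, $m=n-\ell$ and $\varphi(x)=\sum_{i=m}^{n-1}x^{(i)}$. Note that $\ell=o(n)$ and $\sqrt\ell\,\varepsilon_n=o(\sigma_n)$.

The sum $\sum_{i=m}^{n-1}|w_k^{(i)}|$ is zero at $k=m$, and it grows by at most $\zeta_k+2\sqrt\ell\,\varepsilon_{k+1}=O(1/n)$ per step. So $\varphi(w_k)=o(1)$ uniformly for $m\le k<n$. For these $k$ and large $n$,
$$\varphi(x_{k+1}-x_k)\ge\varphi(d_k)+\zeta_k-\eta\sigma_k\varphi(w_k)\ge\varphi(d_k)+\epsilon\sigma_n/8 .$$
Since $\varphi(d_m)=0$, induction gives $\varphi(d_k)\ge0$ for these $k$. Also $\varphi(x_{k+1}-x_k)=0$ for $k<m$. Consequently,
$$\frac{\epsilon\sigma_n}8\sum_{k=m}^{n-1}\omega_{n,k}\le\varphi(d_n)\le2\sqrt\ell\,\varepsilon_n=o(\sigma_n).$$
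For $k<m$, (16) gives $\omega_{n,k}\le\exp(-\ell n^{-r})$, which decays faster than every power of $n$. The claim follows.

*Step 3: a slow coordinate.* Fix $\theta>0$ with $c(\eta+\theta)\le1$. Choose $i\ge1$ such that $(\eta+\theta)\Gamma_n\le\theta$ for all $n>i$, and put $t_n=x_n^{(i)}$. Then $t_n=0$ for $n\le i$, and $t_{i+1}>0$. We show that
$$t_{n+1}\ge\big(1-(\eta+\theta)\sigma_n\big)t_n\qquad(n>i).$$
If this holds before step $n$, then $kt_k$ is nondecreasing for $k\le n$. Hence
$$t_{k+1}-t_k\ge-(\eta+\theta)(n/k)^2\sigma_nt_n\qquad(k<n),$$
and so $d_n^{(i)}\ge-\theta\sigma_nt_n$. Since $t_{n+1}\ge(1-\eta\sigma_n)(t_n+d_n^{(i)})$, the induction is complete.

Thus $\|e_n\|$ is eventually at least a positive multiple of $n^{-c(\eta+\theta)}$, for every small $\theta>0$. □

*Proof of (ii).* We change the tail of each schedule in Lemma 3.6. The rule of Theorem 3.7 then applies unchanged.

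Fix $r'$ with $2(p-1)<r'<\min\{r,1\}$. Freeze $a_n$ from the first time $n_1\ge m$ at which $\phi_{n_1}\ge2/\theta$. Since $n\sigma_n=cn/(n+1)$, we then have $2/\theta\le\phi_n\le10/\theta$ for $n\ge n_1$. So the estimates in Lemma 3.6 remain valid. For a large $n_2\ge\max\{4n_1,K\}$, set
$$K_n=K\max\{1,(n/n_2)^{1-r'}\}.$$
Step 2 of Lemma 3.6 covers this choice, and Step 3 gives (1) for $n\le n_2$.

Let $n>n_2$, and suppose that the schedule has been followed through step $n-1$. Below, $M$ denotes constants independent of $n$, of $n_2$ and of the run. We bound $Q_n$ by the suffix-averaging argument of [11].

For $n/2\le i\le n$, we have $1/(Mn)\le h_i\le M/n$ and $K_i\ge K_n/2$, and (14) gives $V_i\le M/n$. So the terms containing $f_i$ in (9) and (10) are at most $M/n^2$ in absolute value when $y=\bar x_k$ and $n/2\le k<n$. Put
$$H_k=\sum_{i=k}^{n-1}h_i,\qquad\bar E_k=\frac1{H_k}\sum_{i=k}^{n-1}h_iE_i .$$
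Summing (9) and (10) over $k\le i<n$ with $y=\bar x_k$, and using $Z_k-\bar x_k=Q_k$, we get
$$\bar E_k\le\Big(1+\frac4{K_nH_k}\Big)E_k+\frac Mn,\qquad\text{hence}\qquad\bar E_k-E_k\le\frac{4\bar E_k}{K_nH_k}+\frac Mn .$$
Since $H_{k+1}(\bar E_{k+1}-\bar E_k)=h_k(\bar E_k-E_k)$ for $k\le n-2$, it follows that
$$\bar E_{k+1}\le\Big[1+\frac4{K_n}\Big(\frac1{H_{k+1}}-\frac1{H_k}\Big)\Big]\bar E_k+\frac M{n(n-k-1)} .$$
Iterate this from $k_0=\lceil n/2\rceil$ to $k_1=n-\lceil n/K_n\rceil$. The product of the brackets is at most $\exp(4/(K_nH_{k_1}))\le M$. Summing (13) gives $\bar E_{k_0}\le M/n$. Hence $E_i\le M(\log n)/n$ for some $i\in[k_1,n)$.

By (10), $E_k/K_k$ grows by at most $M/n^2$ per step, and $n-i\le2n/K_n$. Therefore $\|Q_n\|^2\le M(\log n)/(nK_n)$, and
$$\alpha_n^\circ\|U_n\|=K_na_n\sigma_n\|Q_n\|\le Mn^{-1-r'/2}\sqrt{\log n}.$$
Also $\alpha_n^\circ\le\nu_n\le Mn^{-r'}$ and $\alpha_n^\circ\|x_n-x_{n-1}\|\le Mn^{-1-r'}$.

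Since $1+r'/2>p$, a large $n_2$ makes both $\alpha_n^\circ\|U_n\|$ and $\alpha_n^\circ\|x_n-x_{n-1}\|$ at most $\varepsilon_n/2$, and gives $\nu_n\le\min\{\alpha,1/2\}$. It also makes $\alpha_n^\circ$ nonincreasing for $n\ge n_2$, so that $\beta_{n+1}^\circ\le1-\nu_n$. Now (8) gives (1). Finally, (16) holds because $\nu_n\asymp n^{-r'}$ and $r'<r$. □

**Remark 3.10.** These results relate to earlier work as follows.

(i) The convergence theorem of [3] treats all coefficients satisfying (1) alike. Theorems 3.3 and 3.7 separate $\beta<1$ from $\beta=1$, although both are allowed there.

(ii) Proposition 3.2 is a standard type of estimate; compare [2, 8]. If $\eta$ is known, choosing $1/(2\eta)<c<\infty$ gives the optimal order without inertia. If it is unknown, $\sigma_n\sim(\log n)/n$ loses a factor $\sqrt{\log n}$. Corollary 3.8 shows that, for $\beta<1$, no prescribed sequence satisfying (C5) and (C6) avoids a loss altogether.

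(iii) Unlike the methods in [4, 10], Algorithm 1.1 has no coefficient in Step 1 that directly enlarges its step. The larger step $h_n$ is built from displacements of norm $o(\sigma_n)$. The operator $F$ need not be a gradient, and the $S_i$ need not be continuous.

## 4. Illustrations

**Example 4.1.** The default parameters in the experiments of [3] are $\sigma_n=1/(3(n+1))$ and $\varepsilon_n=1/(3(n+1)^2)$, with an upper-level operator of modulus $\eta=1/4$. Here $c=1/3$ and $\eta_0=3$. By Proposition 3.2 and Theorem 3.3, the best worst-case exponent over linearly regular problems of this modulus is $1/12$, for all $\alpha$ and $\beta$. This does not conflict with those experiments, in which $\Omega$ is a single point.

Now take $\varepsilon_n=n^{-21/20}$, so that $\eta_0=3/20<\eta$. The exponent remains $1/12$ for every $\beta<1$, and it becomes $1/2$ for $\alpha>0$ and $\beta=1$. The critical memory exponent is $1/10$.

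**Example 4.2.** Let
$$\sigma_n=\frac1{(n+2)\log(n+2)},\qquad\varepsilon_n=\frac{\sigma_n}{\log\log(n+15)}.$$
Then $c=\eta_0=0$. For every $\beta<1$, Theorem 3.3 gives a problem of modulus $1$ on which all runs have error at least $(\log n)^{-1-o(1)}$. For $\alpha>0$ and $\beta=1$, Theorem 3.7 gives the error $O(n^{-1/2})$ on every linearly regular problem.

## 5. Conclusions

On-line conditions on inertial terms, which go back to [1], are usually used to show that these terms do not destroy convergence. For the linearly regular BPVIP with an SCFPP constraint, under (C1)–(C6), condition (1) also leaves room for acceleration. Inertia alone cannot repair the slow convergence caused by small steps. A correction term with a long memory restores the optimal order when $c<\infty$ and $\eta>\eta_0$.

The upper bounds are asymptotic, and the rule may need a very long initial phase, so we make no claim about its practical speed. The boundary cases $\eta=\eta_0$ and $r=2(p-1)$ are not decided here.

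## 6. List of abbreviations

(a) BPVIP: bilevel pseudomonotone variational inequality problem.

(b) SCFPP: split common fixed point problem.
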